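# Harmless interpolation of noisy data with lifted features

Claude

*Autonomous unpublished manuscript*

**Abstract.** With independent Gaussian features, the best solution that interpolates $n$ noisy labels using $d\gg n$ features pays an excess test error of order $\sigma^2n/d$. Whether this price is available when low-dimensional data are lifted into many dependent features has remained open, even for Fourier features at random points. We determine the price for Fourier features on tori and for Laplace eigenfunctions on every closed manifold. It depends on the dimension $p$ of the data: harmless interpolation is possible exactly when $d\gg n^{4/3}$ for $p=1$, when $d\gg n\sqrt{\ln n}$ for $p=2$, and when $d\gg n$ for $p\ge3$. For $p\ge3$ we also find the exact price when $d/n$ tends to a constant. It is finite once this constant exceeds the maximum of the data density, and superpolynomial below that value. It is always strictly larger than the Gaussian price. The main tool is a new interpolation theorem for Poisson points, which holds all the way up to the Nyquist density.

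## 1 Introduction

In lifted linear regression, we map covariates $X_1,\dots,X_n$ from a $p$-dimensional space to $d$ features and fit the noisy responses by a linear combination of them. When $d>n$, many solutions fit the responses exactly. Muthukumar, Vodrahalli, Subramanian and Sahai [1] asked how small the test error of *any* such solution can be, and called this the fundamental price of interpolation. They showed that it is of order $\sigma^2n/d$ for large $d/n$ when the whitened features are independent and sub-Gaussian. They found the same price for Fourier features on a regular grid.

As they point out, lifting cannot produce independent features. For Fourier features at random points they obtain only a lower bound. Their simulations suggest that the $n/d$ law persists, and they leave open what happens when $d$ is comparable to $n$. Their central question is therefore unanswered for their central example: **how many lifted features does it take to absorb noise harmlessly, and what is the price when there are fewer?**

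There are two obstacles. A row of the feature matrix has $d$ entries but only $p$ degrees of freedom, so the usual bounds on smallest singular values do not apply. Also, when $d$ is proportional to $n$, a random sample contains arbitrarily large regions with more points than the features can resolve.

We answer the question for Fourier features and for Laplace eigenfunctions on an arbitrary closed manifold. We prove the following.

1. We find the overparameterization that is necessary and sufficient for harmless interpolation in every dimension (Theorems 1 and 2, Corollary 1). The $n/d$ law holds throughout the range $d\gg n$ exactly when $p\ge3$.
2. For $p\ge2$, we locate the threshold of stable interpolation at $d=n\rho_{\max}$, where $\rho_{\max}$ is the maximum of the data density. For every aspect ratio beyond it, we find the exact order of the price and of the smallest singular value of the feature matrix (Theorems 1 and 2).
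3. For $p\ge3$, we identify the limit of the price (Theorem 3). The formula is the same on all manifolds of a given dimension, and it differs from the Gaussian one.
4. We show that Poisson points of any intensity below the Nyquist density admit localized band-limited Lagrange functions when $p\ge2$ (Theorem 4).

### 1.1 Related work

We discuss work on a) interpolation in regression, b) the conditioning of Fourier matrices, and c) sampling theory.

#### 1.1.1 Interpolation in regression

For features with independent entries, the price tends to $\sigma^2\gamma/(1-\gamma)$ when $n/d\to\gamma<1$ [2]. The minimum-norm interpolator is well understood under related assumptions [3], and for kernels whose eigenfunctions satisfy concentration conditions [4]. Holzmüller [5] proved the lower bound $\sigma^2n/(d-n+1)$ in expectation for very general feature maps. These results give no matching upper bound for band-limited features in fixed dimension.

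Some particular interpolators are known to be inconsistent in fixed dimension [6]. Close pairs of samples are known to cause harm in one dimension [7], and Appendix B of [1] already points to them. Our converse makes this mechanism quantitative. Our main task is to prove that nothing else is worse.

Fourier models on a grid are analyzed in [8, 9]. Recent work on trigonometric and univariate polynomial models includes [10, 11].

#### 1.1.2 Conditioning of Fourier matrices

Bounds based on the minimum separation of the points, such as [12], require $d\gtrsim n^2$ for a random sample. Bounds for clustered points [13, 14] concern separated clusters and deteriorate with the cluster size. When $n/d$ is close to one, a random sample has no such cluster structure. For random points, the limiting moments [15], the square case [16] and the underparameterized case [17] have been studied. We know of no earlier determination of the smallest singular value of multivariate random Fourier matrices with $d/n$ a constant larger than one.

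#### 1.1.3 Sampling theory

Landau [18] showed that stable band-limited interpolation is impossible above the Nyquist density, and [19] extends this to compact manifolds. The second part of Theorem 1 is a version of Landau's dimension count. In several variables, low density alone is not sufficient, since points can crowd along a line. Theorem 4 supplies a converse for random points.

Multiplying by a bump of small bandwidth, to localize a function or to add a node, is a classical device in this area. Our passage from finite balls to the whole space is in the spirit of multiscale analysis [20].

## 2 Problem Setting

Let $\mathcal M$ be a smooth, closed, connected Riemannian manifold of dimension $p$ and volume $1$. The covariates $X_1,\dots,X_n$ are iid with a continuous positive density $\rho$, whose maximum is $\rho_{\max}\ge1$. The features span one of the following spaces $V_N$.

**Example 1 (Fourier features).** Let $\mathcal M=\mathbb R^p/\mathbb Z^p$. Let $\Omega\subset\mathbb R^p$ be a bounded open set containing $0$, with volume $|\Omega|=1$ and $|\partial\Omega|=0$. The space $V_N$ is spanned by $e^{2\pi ik\cdot x}$ for $k\in N\Omega\cap\mathbb Z^p$.

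**Example 2 (Laplace features).** Let $\mathcal M$ be arbitrary. Let $\Omega\subset\mathbb R^p$ be the centered open ball of volume $1$, and let $\varrho$ be its radius. The space $V_N$ is spanned by the eigenfunctions of $-\Delta$ with eigenvalue at most $(2\pi\varrho N)^2$. On a sphere, this is the space of polynomials up to a given degree.

In both examples, $d:=\dim V_N=(1+o(1))N^p$, by lattice point counting or Weyl's law.

The responses are $Y_i=f^*(X_i)+W_i$, with $f^*\in V_N$ and independent noise $W_i\sim\mathcal N(0,\sigma^2)$. The test MSE of $f$ is $\mathbb E|f(X)-f^*(X)|^2$ for a fresh sample $X$.

**Definition 1** ([1]). The *ideal test MSE* $\mathcal E^*$ is the smallest test MSE among all $f\in V_N$ that satisfy $f(X_i)=Y_i$ for every $i$. It is $+\infty$ if there is no such $f$.

Let $\mathbf B$ be the $n\times d$ matrix of an $L^2(\rho)$-orthonormal basis of $V_N$, evaluated at the samples. Theorem 1 of [1] gives
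$$\mathcal E^*=\mathbf W^\top(\mathbf B\mathbf B^*)^{-1}\mathbf W. \tag{1}$$
This limit is also relevant to practical methods. By Pythagoras' theorem, the interpolator closest in $L^2(\rho)$ to any estimate $\hat f\in V_N$ has test MSE at most $\mathcal E^*$ plus that of $\hat f$. This is the hybrid scheme of [1].

Throughout, $n\to\infty$ and $d\ge n$, while $\mathcal M,\Omega,\rho$ and $\sigma>0$ are fixed. We write $U\lesssim_PV$ if $U/V$ is bounded in probability, and $U\asymp_PV$ if this holds in both directions. "With high probability" means with probability tending to one. Constants $c,C>0$ may change from line to line. The open ball of radius $R$ about $0$ in $\mathbb R^p$ is $B_R$.

## 3 The fundamental price with lifted features

The price is governed by the rate
$$r_p(n,d):=\begin{cases}\dfrac nd+\dfrac{n^4}{d^3},&p=1,\\[2mm] \dfrac nd+\dfrac{n^2\ln n}{d^2},&p=2,\\[2mm] \dfrac nd,&p\ge3.\end{cases}$$

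### 3.1 Converse: what every interpolator must pay

**Theorem 1.** *In Examples 1 and 2:*

1. *$\mathcal E^*\gtrsim_P\sigma^2r_p(n,d)$.*
2. *If $\liminf n\rho_{\max}/d>1$, then for every fixed $J$, $\mathcal E^*>\sigma^2n^J$ with high probability.*

For nonuniform data, the peak of the double descent curve is therefore not confined to $d\approx n$. Every interpolator is catastrophic until $d$ reaches $n\rho_{\max}$.

### 3.2 When harmless interpolation is possible

Our main result shows that the converse is tight.

**Theorem 2.** *Suppose that $p\ge2$ and $\limsup n\rho_{\max}/d<1$, or that $p=1$ and $d\ge n^{1+\varepsilon}$ for some $\varepsilon>0$. Then*
$$\mathcal E^*\asymp_P\sigma^2r_p(n,d).$$
*If moreover $p\ge2$ and $d=O(n)$, then $\sigma_{\min}(\mathbf B)\asymp_P\sqrt d\,n^{-1/p}$.*

Any sequence with $r_p(n,d)\to0$ satisfies the hypotheses of Theorem 2. The two theorems therefore give the following.

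**Corollary 1.** *$\mathcal E^*\to0$ in probability if and only if*
$$\frac d{n^{4/3}}\to\infty\ \ (p=1),\qquad \frac d{n\sqrt{\ln n}}\to\infty\ \ (p=2),\qquad \frac dn\to\infty\ \ (p\ge3).$$

The upper bounds in [1] come from $\mathcal E^*\le\|\mathbf W\|_2^2/\sigma_{\min}^2(\mathbf B)$. For $p\ge3$ and $d=O(n)$, Theorem 2 shows that this inequality loses a factor $n^{2/p}$. The price stays bounded even though the matrix is ill-conditioned.

### 3.3 The exact price in dimension three and higher

For a bounded measurable set $U\subset\mathbb R^p$, let $PW_U$ be the space of $L^2$ functions whose Fourier transform vanishes outside $U$. Its reproducing kernels $k_x$ satisfy $\|k_x\|^2=|U|$. For $F\subset\mathbb R^p$, define
$$D_U(x\mid F):=\sup\{|f(x)|^2:f\in PW_U,\ \|f\|\le1,\ f|_F=0\}. \tag{2}$$
Equivalently, this is the squared distance from $k_x$ to the closed span of $\{k_z:z\in F\}$. It decreases as $F$ grows. Let $\Lambda^\gamma$ be a Poisson process of intensity $\gamma$ on $\mathbb R^p$, and put
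$$\Phi(\gamma):=\mathbb E\big[1/D_\Omega(0\mid\Lambda^\gamma)\big].$$

**Theorem 3.** *Let $p\ge3$ and $n/d\to\gamma$ with $0\le\gamma<1/\rho_{\max}$. Then, in probability,*
$$\frac dn\,\mathcal E^*\longrightarrow\sigma^2\int_{\mathcal M}\rho(x)^2\,\Phi(\gamma\rho(x))\,dx<\infty .$$
*Moreover, $\Phi(0)=1$ and $1/(1-\gamma)<\Phi(\gamma)<\infty$ for $0<\gamma<1$.*

By Jensen's inequality, $\int\rho^2/(1-\gamma\rho)\ge1/(1-\gamma)$. So for every $\gamma>0$, the limiting price strictly exceeds the Gaussian price $\sigma^2\gamma/(1-\gamma)$.

### 3.4 Proof of Theorem 1

From now on, unless stated otherwise, we dilate the metric of $\mathcal M$ by the factor $N$. Its volume becomes $N^p$. We write
$$\|f\|^2=\int|f|^2,\qquad\|f\|_\rho^2=\int|f|^2\rho=N^p\,\mathbb E|f(X)|^2,\qquad\gamma_n=n/N^p\sim n/d.$$
Define
$$L_i:=\min\{\|f\|_\rho^2:f\in V_N,\ f(X_j)=\delta_{ij}\text{ for all }j\},\qquad T:=\operatorname{tr}(\mathbf B\mathbf B^*)^{-1}=N^{-p}\sum_iL_i .$$
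If $\mathbf B$ has rank less than $n$, then $T=\infty$ and $\mathcal E^*=\infty$ almost surely. Otherwise, given the covariates, (1) expresses $\mathcal E^*/(\sigma^2T)$ as a convex combination of independent $\chi_1^2$ variables. Its mean is $1$, and its Laplace transform at $u$ is at most $(1+2u)^{-1/2}$. Markov's inequality gives
$$\mathbb P(\mathcal E^*>\sigma^2T/\delta)\le\delta,\qquad\mathbb P(\mathcal E^*<\delta\sigma^2T)\le\sqrt{e\delta}. \tag{3}$$
It thus suffices to study $T$.

**Part 1.** Let $t_i:=\min\{1,\min_{j\ne i}\operatorname{dist}(X_i,X_j)\}$. The Bernstein inequality (Lemma 4 in Appendix A) gives
$$L_i\ge c\,t_i^{-2}. \tag{4}$$
In particular $T\ge c\gamma_n$, which settles $p\ge3$.

For $t\le1$, let $\nu(t):=\#\{i:t_i<t\}$, so that $\mathbb E\nu(t)\ge cn\gamma_nt^p$. Resampling one point changes $\nu(t)$ by a bounded amount, because the samples that have it as their only $t$-close neighbor are $t$-separated and lie in a ball of radius $t$. The change is zero unless the old or new point has a $t$-close neighbor. The Efron–Stein inequality gives $\operatorname{Var}\nu(t)\le Cn\gamma_nt^p$. Hence, with a smaller $c$,
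$$\mathbb P\big(\nu(t)<cn\gamma_nt^p\big)\le\frac C{n\gamma_nt^p}. \tag{5}$$

For $p=1$, the second term of $r_1$ matters only when $n\gamma_n^2\ge1$. In that case (5) gives $\min_it_i\lesssim_P1/(n\gamma_n)$, and so $T\gtrsim_Pn^2\gamma_n^2/N\sim n^4/d^3$.

For $p=2$, the second term matters only when $\gamma_n\ge1/\ln n$. Apply (5) to all dyadic $t\in[n^{-1/4},1]$. With high probability,
$$\sum_it_i^{-2}\ge\tfrac34\sum_tt^{-2}\nu(t)\ge cn\gamma_n\ln n,$$
which gives $T\ge c\gamma_n^2\ln n$.

**Part 2.** Here $N^p\asymp n$. We use undilated normal coordinates at a maximizer of $\rho$. Since $|\overline\Omega|=1$, we can choose $\delta>0$ so that, for large $n$,
$$(1-\delta)n\rho_{\max}>(1+\delta)^pN^p|\Omega+B_{2\delta}|.$$
Take a centered cube $Q$ of small fixed side $r$, and a cutoff $\chi$ that equals $1$ on $Q$ and is supported inside $(1+\delta)Q$. With high probability, $Q$ contains at least $(1-\delta)n\rho_{\max}r^p$ samples.

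For $f\in V_N$, expand $\chi f$ in a Fourier series on $(1+\delta)Q$. At most $(1+\delta)^pr^pN^p|\Omega+B_{2\delta}|$ of its frequencies lie in $N(\Omega+B_\delta)$, which is fewer than the number of samples in $Q$. So some unit vector $(c_i)$, supported on those samples, annihilates all of these exponentials. By Lemma 5(a), the other frequencies contribute $O(N^{-J})\|f\|$ in supremum norm, for every $J$.

Therefore $|\sum_ic_if(X_i)|\le C_JN^{-J}\|f\|$ for all $f\in V_N$ and every $J$. It follows that $T\ge\sigma_{\min}^{-2}(\mathbf B)$ exceeds every power of $n$, and (3) finishes the proof. ∎

## 4 Interpolation on Poisson points below the Nyquist density

Near one sample, the other samples look like a Poisson process and $V_N$ looks like $PW_\Omega$. We solve this local problem first.

In this section, $p\ge2$, $\gamma<1$, $\Lambda=\Lambda^\gamma$ and $\Lambda_R=\Lambda\cap B_R$. Choose a compact set $\Omega_0\subset\Omega$ with $0\in\Omega_0$ and $|\Omega_0|>\gamma$. Then choose $\delta>0$ so small that
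$$\Omega_1:=\Omega_0+\overline B_\delta\quad\text{and}\quad K:=\Omega_1+\overline B_\delta$$
lie in $\Omega$. For $F\subset\mathbb R^p\setminus\{0\}$ and $0<b<1$, define
$$A_b(F):=\inf\{A:\text{ some }f\in PW_K\text{ has }f(0)=1,\ f|_F=0,\ |f(x)|\le Ae^{-|x|^b}\text{ for all }x\}.$$
This quantity increases with $F$. We abbreviate $A:=A_{1/2}$.

A nearest neighbor at $y$ forces a cost of order $1/|y|$. The next theorem says that all other points together add a factor with a strictly lighter tail.

**Theorem 4.** *There is a constant $C$ such that, for all $0<|y|\le1$ and $u\ge1$,*
$$\mathbb P\Big(|y|\,A\big(\{y\}\cup(\Lambda\setminus B_{|y|})\big)>u\Big)\le Cu^{-p-1/4}.$$

The proof has four steps.

1. A dimension count gives a very weak tail bound.
2. We amplify it to show that a large ball contains very few troublesome points.
3. We handle those points with polynomial factors.
4. We pass from a ball to the whole space.

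Set $\theta:=1/(40p)$ and $b:=1-\theta$. Fact 3 in Appendix B provides $g\in PW_{\overline B_\delta}$ with $g(0)=1$ and
$$(1+|x|)^k|g(x)|\le C\,(2k)!\,e^{-|x|^b}\qquad(k=0,1,2,\dots). \tag{6}$$
Multiplying a function by $g$ and by any polynomial enlarges its spectrum by at most $\overline B_\delta$.

### 4.1 A dimension count

**Lemma 1.** *Let $U$ be bounded with $\gamma<|U|\le1$, and let $D=D_U(0\mid\Lambda)$. Then $\mathbb ED=|U|-\gamma$, and $\mathbb P(D<e^{-2s})\le Cs^{-1/3}$ for $s\ge1$.*

*Proof.* For a finite set $F$, let $P_F$ project onto the span of $\{k_z:z\in F\}$. The function $|U|-D_U(x\mid F)=\|P_Fk_x\|^2$ has integral $\operatorname{rank}P_F\le\#F$. Take $F=\Lambda_{R'+R}$ and integrate over $B_{R'}$. Monotonicity and stationarity give
$$|B_{R'}|\big(|U|-\mathbb ED_U(0\mid\Lambda_R)\big)\le\gamma|B_{R'+R}|.$$
Letting $R'\to\infty$ and then $R\to\infty$ yields $\mathbb ED\ge|U|-\gamma$.

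Next, let $H:=\int_{B_r}D_U(x\mid\Lambda)\,dx$ for a large integer $r$. Adding a point $z$ to $\Lambda$ lowers the integrand by $|\phi_z(x)|^2$, where $\phi_z$ is a unit vector or zero. By stationarity, $\mathbb E|\phi_z(x)|^2=\mathbb E|\phi_0(x-z)|^2$. The Poincaré inequality (Fact 1) gives
$$\operatorname{Var}H\le\gamma\int\mathbb E\int_{B_r}|\phi_z(x)|^2\,dx\,dz\le\gamma|B_r|.$$
So, with probability at least $1-Cr^{-p}$, some $f\in PW_U$ satisfies $\|f\|\le1$, $f|_\Lambda=0$ and $\sup_{B_r}|f|\ge c$.

The directional derivatives of $f$ of order $k$ are bounded by $C^k$. With $k=r^2$, its Taylor polynomial of degree $k-1$ therefore approximates it on $B_r$ to within $\epsilon:=(C'/r)^k$, where $C'\ge1$. Apply the Remez inequality (Fact 2) to this polynomial. It shows that $|f|<\epsilon$ on at most a fraction $C/r$ of $B_r$. Since $D_U(x\mid\Lambda)\ge|f(x)|^2$, stationarity gives $\mathbb P(D<\epsilon^2)\le C/r$. As $\epsilon\ge e^{-r^3}$, the tail bound follows. In particular, $D>0$ almost surely.

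For the upper bound on the mean, take $F=\Lambda_R$. Let $\mathsf T=\sum_{z\in F}k_zk_z^*$, and let $\mathsf K$ be the Gram matrix of these kernels. For $\lambda>0$, the operator $\mathsf T(\mathsf T+\lambda)^{-1}$ is dominated both by $P_F$ and by $\mathsf T/\lambda$. Hence
$$\int_{B_R}\|P_Fk_x\|^2dx\ge\operatorname{tr}\mathsf K(\mathsf K+\lambda)^{-1}-\frac1\lambda\sum_{z\in F}\int_{B_R^c}|k_z|^2 .$$
The last sum has mean $o(|B_R|)$. By the Schur complement formula, the diagonal entry of $\mathsf K(\mathsf K+\lambda)^{-1}$ at $z$ is at least $D_z/(D_z+\lambda)$, where $D_z=D_U(z\mid\Lambda\setminus\{z\})$. Take expectations with the Mecke formula, divide by $|B_R|$, and let $R\to\infty$. This gives $|U|-\mathbb ED\ge\gamma\,\mathbb E[D/(D+\lambda)]$. Now let $\lambda\to0$. ∎

### 4.2 Only a few points are troublesome

**Definition 2.** A finite set $G$ is *$(U,s)$-free* if $D_U(z\mid G\setminus\{z\})\ge e^{-2s}$ for every $z\in G$.

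Subsets of free sets are free. Suppose that $G$ is $(U,s)$-free, with $U=\Omega_0$ or $\Omega_1$. Each $z\in G$ then has a function $\ell_z\in PW_U$ that equals $1$ at $z$, vanishes on the rest of $G$, and satisfies $\|\ell_z\|_\infty\le\|\ell_z\|\le e^s$. For any $x_0\notin G$, put
$$h_{G,x_0}(x):=1-\sum_{z\in G}\ell_z(x)\frac{(x-x_0)\cdot(z-x_0)}{|z-x_0|^2}.$$
This function has spectrum in $U$, equals $1$ at $x_0$, and vanishes on $G$. It satisfies
$$|h_{G,x_0}(x)|\le\Big(1+\frac{e^s\,\#G}{\operatorname{dist}(x_0,G)}\Big)(1+|x-x_0|). \tag{7}$$

The next lemma is the central step. Among the roughly $R^p$ points of $\Lambda_R$, far fewer than $R$ need special treatment.

**Lemma 2.** *Let $R$ be large and $s=R^{1-4\theta}$. With probability at least $1-e^{-R}$, we have $\#\Lambda_R\le2|B_R|$, and $\Lambda_R$ becomes $(\Omega_1,s)$-free after deleting at most $s$ points.*

*Proof.* Call a finite set $F\subset B_R$ *thin* if
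$$\big|\{x\in B_R:D_{\Omega_1}(x\mid F)<e^{-2s}\}\big|\le\beta:=e^{-R^{5\theta}}.$$
Subsets of thin sets are thin.

*Step 1: $\Lambda_R$ is thin.* Let $M$ be the least number of deletions that make $\Lambda_R$ an $(\Omega_0,R^{3/4})$-free set. It suffices to delete every $z$ with $D_{\Omega_0}(z\mid\Lambda\setminus\{z\})<e^{-2R^{3/4}}$. So Lemma 1 and the Mecke formula give $\mathbb EM\le CR^{p-1/4}$.

Adding a point changes $M$ by $0$ or $1$. By the concentration bound in Fact 1,
$$M\le CR^{p-1/4}\quad\text{and}\quad\#\Lambda_R\le2|B_R|,$$
except with probability $2\exp(-cR^{p-1/2})$. Since $p\ge2$, this probability is $o(e^{-R})$.

On this event, counting dimensions gives a nonzero real polynomial $q$ that vanishes at all deleted points and has degree at most $k=\lceil CR^{1-10\theta}\rceil$. Normalize it so that $\sup_{B_R}|q|=1$. By Fact 2, $|q(x)|\le2^k(1+|x-x_0|)^k$ for every $x_0\in B_R$.

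Let $G$ be the set of retained points, and let $x_0\in B_R\setminus\Lambda_R$. The function
$$f(x)=q(x)\,h_{G,x_0}(x)\,g(x-x_0)$$
belongs to $PW_{\Omega_1}$, vanishes on all of $\Lambda_R$, and has $f(x_0)=q(x_0)$. Bounding its norm by (6) and (7) gives
$$D_{\Omega_1}(x_0\mid\Lambda_R)^{1/2}\ge e^{-R^{1-9\theta}}\,|q(x_0)|\,\min\{1,\operatorname{dist}(x_0,\Lambda_R)\}.$$
The left side can be below $e^{-s}$ only if $|q(x_0)|$ or $\operatorname{dist}(x_0,\Lambda_R)$ is at most $e^{-s/3}$. By the Remez inequality, the set of such $x_0$ has measure at most $CR^pe^{-s/(3k)}$. This is at most $\beta$, because $s/k\ge cR^{6\theta}$.

*Step 2: a thin Poisson set needs few deletions.* Let $m=\lfloor s\rfloor$, and suppose that no deletion of at most $m$ points leaves an $(\Omega_1,s)$-free set. Removing one violating point at a time produces distinct $z_1,\dots,z_m\in\Lambda_R$ with
$$D_{\Omega_1}(z_j\mid\Lambda_R\setminus\{z_1,\dots,z_j\})<e^{-2s}\qquad(j=1,\dots,m).$$
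Count these tuples on the event that $\Lambda_R$ is thin. By the Mecke formula, the expected count is at most
$$\gamma^m\,\mathbb E\int_{B_R^m}\prod_{j=1}^m\mathbf 1\big\{F_j\text{ is thin},\ D_{\Omega_1}(z_j\mid F_j)<e^{-2s}\big\}\,dz_1\cdots dz_m,$$
where $F_j=\Lambda_R\cup\{z_{j+1},\dots,z_m\}$. Integrate in the order $z_1,z_2,\dots,z_m$. Each integral contributes at most $\beta$, so the total is at most $\beta^m\le\exp(-cR^{1+\theta})=o(e^{-R})$. ∎

### 4.3 Interpolation in a ball

**Lemma 3.** *Let $a=p+1/3$. For large $R$, and all $0<|y|\le1$ and $u\ge1$,*
$$\mathbb P\Big(|y|\,A_b\big(\{y\}\cup(\Lambda_R\setminus B_{|y|})\big)>u\,e^{R^{1-3\theta}}\Big)\le2u^{-a}+e^{-R}.$$

*Proof.* For $z\ne0$, let $\pi_z(x):=1-x\cdot z/|z|^2$. This polynomial equals $1$ at $0$, vanishes at $z$, and is bounded by $(1+|x|)/\min\{1,|z|\}$.

Put $\tau:=e^{-R^{\theta/2}}$. Let $z_1=y$, and let $z_2,\dots,z_k$ be the points of $\Lambda$ with $|y|\le|z|<\tau$, in order of increasing norm. Using one linear factor for each of them would be too wasteful, so we treat them in pairs.

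Consider two points with $|z|\le|z'|\le1$, at angle $\vartheta$. Both are zeros of $\pi_z\pi_{z'}$. Both are also zeros of $\pi_w$, where $w$ is the point nearest to $0$ on the line through them, and
$$|w|=\frac{|z||z'|\sin\vartheta}{|z-z'|}\ge\frac{|z|\sin\vartheta}2 .$$
Use the better option for each pair $(z_1,z_2),(z_3,z_4),\dots$, and use $\pi_{z_k}$ if $k$ is odd. The product $q$ has $q(0)=1$, vanishes at $z_1,\dots,z_k$, and satisfies
$$|q(x)|\le\frac Q{|y|}(1+|x|)^k,\qquad Q:=\prod_{j\text{ even}}\frac2{\max\{|z_j|,\sin\vartheta_j\}}\ \prod_{j\ge3\text{ odd}}\frac1{|z_j|},$$
where $\vartheta_j$ is the angle between $z_{j-1}$ and $z_j$.

On the event of Lemma 2, write $\Lambda_R=S\cup G$, where $\#S\le s$ and $G$ is $(\Omega_1,s)$-free. The function
$$g\cdot q\cdot h_{G\setminus B_\tau,\,0}\cdot\prod_{z\in S\setminus B_\tau}\pi_z$$
lies in $PW_K$, equals $1$ at $0$, and has all the required zeros. Apply (6) and (7), using $k+s+1\le CR^p$ and $\tau^{-s}=\exp(R^{1-7\theta/2})$. For a constant $C_1$, we obtain
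$$|y|\,A_b\big(\{y\}\cup(\Lambda_R\setminus B_{|y|})\big)\le e^{R^{1-3\theta}}Z,\qquad Z:=R^{C_1(k-1)}Q.$$

It remains to show that $\mathbb EZ^a\le2$. Given the radii, the directions of $z_2,\dots,z_k$ are independent and uniform. Since $\mathbb P(\sin\vartheta_j<t)\le Ct^{p-1}$ and $a>p-1$, we have
$$\mathbb E\max\{t,\sin\vartheta_j\}^{-a}\le Ct^{p-1-a}.$$
The radii are increasing and at most $1$, so
$$\prod_{j\text{ even}}|z_j|^{p-1}\le\prod_{j=2}^k|z_j|^{(p-1)/2}.$$
The product formula in Fact 1 now gives
$$\mathbb EZ^a\le\mathbb E\prod_{j=2}^kR^{C_2}|z_j|^{(p-1)/2-a}\le\exp\Big(R^{C_2}\int_{B_\tau}|z|^{(p-1)/2-a}dz\Big)\le\exp\big(CR^{C_2}\tau^{1/6}\big).$$
Here we used $p+(p-1)/2-a\ge1/6$. The right side is at most $2$ for large $R$. ∎

### 4.4 Proof of Theorem 4

Apply Lemma 3 with radius $3r$ and $|y|=1/u=\exp(-r^{1-2\theta}/3)$. The ball $B_{|y|}$ contains a point of $\Lambda$ with probability at most $C|y|^p$. So, for large $r$,
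$$\mathbb P\big(A_b(\Lambda_{3r})\ge e^{r^{1-2\theta}}\big)\le Ce^{-r^{1-2\theta}/3}. \tag{8}$$
For large $R$, let $\mathcal H_R$ be the event on which both of the following hold.

1. Every $z\in\Lambda$ with $|z|\ge R$ has a function $f_z\in PW_K$ that equals $1$ at $z$, vanishes at the other points of $\Lambda\cap(z+B_{3|z|})$, and satisfies $|f_z(x)|\le\exp(|z|^{1-2\theta}-|x-z|^b)$.
2. $\displaystyle\sum_{z\in\Lambda,\,|z|\ge R}\exp\big(2|z|^{1-2\theta}-|z|^b/8\big)\le1$.

By (8), the Mecke formula and Markov's inequality, $\mathbb P(\mathcal H_R^c)\le Ce^{-R^{1-2\theta}/4}$.

Now let $y$ be as in the theorem, and work on $\mathcal H_R$. Put
$$\tilde f_z(x):=f_z(x)\,\frac{x\cdot z}{|z|^2}\,\frac{(x-y)\cdot(z-y)}{|z-y|^2}.$$
This function lies in $PW_K$ and equals $1$ at $z$. It vanishes at $0$, at $y$, and at all other points of $\Lambda_{2|z|}$. It satisfies
$$|\tilde f_z(x)|\le C\exp\big(|z|^{1-2\theta}-|x-z|^b/2\big). \tag{9}$$
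Let $f_0$ be any function admissible for $A_b(\{y\}\cup(\Lambda_R\setminus B_{|y|}))$, with amplitude $A_0$. For $z\in\Lambda$ with $|z|\ge R$, define recursively
$$c_z:=f_0(z)-\sum_{w\in\Lambda,\ R\le|w|\le|z|/2}c_w\tilde f_w(z).$$
We claim that $|c_z|\le A_0e^{-|z|^b/8}$. Every $w$ in the sum has $|z-w|\ge|z|/2$. So induction, (9) and condition 2 give
$$|c_z|\le A_0e^{-|z|^b}+CA_0e^{-|z|^b/4},$$
which proves the claim for large $R$.

Set $f:=f_0-\sum_zc_z\tilde f_z$. Since $\sqrt{|x|}\le\sqrt{|z|}+\sqrt{|x-z|}$, condition 2 and (9) show that the series converges uniformly and in $L^2$, with $|f(x)|\le CA_0e^{-\sqrt{|x|}}$. By construction, $f(0)=1$ and $f$ vanishes on $\{y\}\cup(\Lambda\setminus B_{|y|})$. Thus, on $\mathcal H_R$,
$$A\big(\{y\}\cup(\Lambda\setminus B_{|y|})\big)\le C\,A_b\big(\{y\}\cup(\Lambda_R\setminus B_{|y|})\big).$$

Finally, given a large $u$, choose $R=(\ln u)^{1/(1-5\theta/2)}$. Then $e^{R^{1-3\theta}}=u^{o(1)}$, while $\mathbb P(\mathcal H_R^c)$ and $e^{-R}$ are smaller than every power of $1/u$. Lemma 3 bounds the probability in Theorem 4 by $u^{-p-1/3+o(1)}$, uniformly in $y$. ∎

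## 5 From Poisson points to training data

Let $\mathcal N_i(R)\subset\mathbb R^p$ consist of the other samples within distance $R$ of $X_i$, written in dilated normal coordinates at $X_i$. On the torus we use the standard frame. Put
$$R_*:=\ln^3n,\qquad A_i:=A(\mathcal N_i(R_*)).$$
For $p\ge2$, we take $K$ from Section 4, for an intensity $\bar\gamma$ with $\limsup\gamma_n\rho_{\max}<\bar\gamma<1$. For $p=1$, we take $K=\overline B_\delta\subset\Omega$.

### 5.1 Proof of Theorem 2

The lower bound on $\mathcal E^*$ is Theorem 1. The upper bound on $\sigma_{\min}(\mathbf B)$ follows from (4), (5) and $\sigma_{\min}^{-2}(\mathbf B)\ge N^{-p}\max_iL_i$. We prove the opposite inequalities.

**Step 1: tails of $A_i$.** Let $p\ge2$. Condition on $X_i$ and $t_i$. If $t_i<1$, condition also on the nearest neighbor, and call its position $y$. Otherwise, let $y$ be any unit vector. The remaining samples are iid outside the ball of radius $t_i$.

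Each of them lands in $B_{R_*}$ according to a measure $\mu$ of mass $\epsilon=o(1)$. Such a point can be coupled inside a Poisson process with intensity measure $-\epsilon^{-1}\ln(1-\epsilon)\,\mu$. For large $n$, the sum of these intensities is at most $\bar\gamma$ times Lebesgue measure. So we can arrange that $\mathcal N_i(R_*)\subset\{y\}\cup(\Lambda^{\bar\gamma}\setminus B_{|y|})$, and Theorem 4 gives
$$\mathbb P(t_iA_i>u\mid t_i)\le Cu^{-p-1/4}. \tag{10}$$
On $(0,1)$, the variable $t_i$ has density at most $C\gamma_nt^{p-1}$. Integrating (10) gives
$$\mathbb P(A_i>u)\le C\gamma_nu^{-p}+Cu^{-p-1/4}\qquad(u\ge1). \tag{11}$$

Now let $p=1$, so that $\gamma_n\le Cn^{-\varepsilon}$. With high probability, every $\mathcal N_i(R_*)$ has at most $k_0$ points, for a constant $k_0$. The function $g\prod_{z\in\mathcal N_i(R_*)}\pi_z$ then shows that
$$A_i\le C\,\Pi_i,\qquad\Pi_i:=\prod_{z\in\mathcal N_i(1)}|z|^{-1}.$$
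A product of $k$ independent uniform variables on $[0,1]$ is below $1/u$ with probability at most $(1+\ln u)^{k-1}/u$. Hence
$$\mathbb P(\Pi_i>u)\le\sum_{k\ge1}(C\gamma_n)^k\frac{(1+\ln u)^{k-1}}u\le\frac{C\gamma_n}u\qquad(1\le u\le n^2). \tag{12}$$
In every dimension, therefore, $\mathcal G:=\{\max_iA_i\le n^2\}$ holds with high probability.

**Step 2: exact Lagrange functions.** Work on $\mathcal G$, and let $w_i(x):=\exp(-\sqrt{\operatorname{dist}(x,X_i)})$. Choose a function admissible for $A_i$ with amplitude at most $2A_i$. Transplant it to $\mathcal M$ as in Lemma 6, and call the result $\tilde f_i$. Then $|\tilde f_i|\le2A_iw_i$, and $\tilde f_i$ is uniformly within $O(N^{-J})$ of some $F_i\in V_N$, for every $J$.

Since $e^{-\sqrt{R_*}}$ is smaller than every power of $1/n$, the matrix $(F_i(X_j))_{i,j}$ equals the identity up to entries $O(n^{-J})$. Applying its inverse to $(F_1,\dots,F_n)$ gives $\ell_i\in V_N$ with
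$$\ell_i(X_j)=\delta_{ij},\qquad\|\ell_i-\tilde f_i\|\le1/n.$$
In particular,
$$L_i\le CA_i^2\quad\text{on }\mathcal G. \tag{13}$$

**Step 3: summing over samples.**

- For $p\ge3$, (11) gives $\mathbb EA_i^2\le C$.
- For $p=2$, it gives $\mathbb E[A_i^2;\,A_i\le n^2]\le C(1+\gamma_n\ln n)$.
- For $p=1$, put $u_0=\kappa(1+n\gamma_n)$ with $\kappa$ large and fixed. By (12), $\mathbb P(\max_i\Pi_i>u_0)\le C/\kappa$ and $\mathbb E[\Pi_i^2;\,\Pi_i\le u_0]\le1+C\gamma_nu_0$. Hence $\sum_iA_i^2\lesssim_Pn+n^2\gamma_n^2$.

In each case, (13) and Markov's inequality give $T\lesssim_Pr_p(n,d)$. With (3), this proves the claim about $\mathcal E^*$.

**Step 4: the smallest singular value.** Let $p\ge2$, and let $(c_i)$ be a unit vector. The Cauchy–Schwarz inequality gives
$$\Big|\sum_ic_i\tilde f_i\Big|^2\le4\Big(\sum_i|c_i|^2w_i\Big)\Big(\sum_iA_i^2w_i\Big).$$
The function $\sum_ic_i\ell_i$ interpolates $(c_i)$, and $\int w_i\le C$. So, on $\mathcal G$,
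$$N^p\sigma_{\min}^{-2}(\mathbf B)\le C+C\sup_x\sum_{i:\ \operatorname{dist}(x,X_i)<R_*}A_i^2 .$$
Fix $\eta>0$ with $(1/p-2\eta)(p+1/4)>1$. With high probability, (10) gives $t_iA_i\le n^{1/p-2\eta}$ for all $i$, and every ball of radius $R_*$ contains at most $n^\eta$ samples. The samples with $t_i\ge n^{-\eta}$ then contribute at most $n^{2/p-\eta}$ to the sum.

Suppose that some ball of radius $R_*$ contains $2k$ samples with $t_i<n^{-\eta}$. Add their nearest neighbors. This gives at most $4k$ samples, of diameter at most $2R_*+2$, which carry a forest with at least $k$ edges shorter than $n^{-\eta}$. The expected number of such configurations is at most $C_knR_*^{4kp}n^{-\eta pk}$. It tends to zero for a large constant $k$.

The remaining samples therefore contribute at most $2k\max_iA_i^2$, which is $\lesssim_Pn^{2/p}$ by (11). We conclude that
$$\sigma_{\min}^{-2}(\mathbf B)\lesssim_Pn^{2/p}/d, \tag{14}$$
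whether or not $d=O(n)$. ∎

### 5.2 Proof of Theorem 3

Put $D_i:=\rho(X_i)/L_i$ and $D_i^R:=D_\Omega(0\mid\mathcal N_i(R))$. Both are bounded, the first by (4). For fixed $R$, Poisson approximation shows that $(X_1,\mathcal N_1(R))$ converges in total variation to $(X,\Lambda^{\gamma\rho(X)}\cap B_R)$. The corresponding pairs for two different samples are asymptotically independent.

**Step 1: a one-sided comparison.** We claim that $(D_1-D_1^R)_+\to0$ in probability for fixed $R$.

Consider centers $x_N\to x$, and finite sets $F_N\subset B_R$ that converge point by point to a set $F$ of distinct points. Suppose that $f_N\in V_N$ has $\|f_N\|_\rho\le1$ and vanishes on $F_N$, in normal coordinates at $x_N$. By Lemma 4, a subsequence converges locally uniformly to some $f$ with $f|_F=0$. Fatou's lemma gives $\rho(x)\|f\|^2\le1$, and Lemma 5(a) shows that the spectrum of $f$ lies in $\overline\Omega$. Thus
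$$\limsup_N\rho(x_N)|f_N(x_N)|^2\le D_\Omega(0\mid F)=\lim_ND_\Omega(0\mid F_N).$$
The equality holds because the Gram matrix of distinct kernels is invertible. With probability arbitrarily close to one, $\mathcal N_1(R)$ has a bounded number of points, with separation bounded below. The claim follows by compactness.

**Step 2: the means agree.** The functions in $V_N$ that vanish at $X_2,\dots,X_n$ form a space of dimension at least $d-n+1$. The value $1/L_1$ is the diagonal of its reproducing kernel at $X_1$, for the norm $\|\cdot\|_\rho$. Integrating over $X_1$ gives
$$\mathbb E[D_1/\rho(X_1)]\ge(d-n+1)/N^p\longrightarrow1-\gamma.$$
On the other hand, Lemma 1 gives
$$\lim_{R\to\infty}\lim_{n\to\infty}\mathbb E[D_1^R/\rho(X_1)]=\int_{\mathcal M}(1-\gamma\rho(x))\,dx=1-\gamma,$$
where $dx$ denotes undilated volume. Together with Step 1, these imply
$$\lim_{R\to\infty}\limsup_{n\to\infty}\mathbb E|D_1-D_1^R|=0. \tag{15}$$

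**Step 3: averaging.** For fixed $\kappa$ and $R$, asymptotic independence gives a law of large numbers for $n^{-1}\sum_i\rho(X_i)\min\{\kappa,1/D_i^R\}$. Let $R\to\infty$ and use (15). In probability,
$$\frac1n\sum_i\rho(X_i)\min\{\kappa,1/D_i\}\longrightarrow\int_{\mathcal M}\rho(x)^2\,\mathbb E\min\big\{\kappa,1/D_\Omega(0\mid\Lambda^{\gamma\rho(x)})\big\}\,dx .$$
On $\mathcal G$ we have $1/D_i\le CA_i^2$. Since $p\ge3$, (11) shows that the variables $A_i^2$ are uniformly integrable. We may therefore let $\kappa\to\infty$ and conclude that
$$\frac1n\sum_iL_i\longrightarrow\int_{\mathcal M}\rho^2\,\Phi(\gamma\rho)\,dx<\infty .$$
This is also the limit of $dT/n$.

Given the covariates, $\mathcal E^*/(\sigma^2T)$ has mean $1$ and variance at most $2\sigma_{\min}^{-2}(\mathbf B)/T$. By (4) and (14), this variance is $\lesssim_Pn^{2/p-1}$, which tends to zero. The limit formula follows.

Taking $\rho\equiv1$ shows that $\Phi$ is finite on $[0,1)$, and clearly $\Phi(0)=1$. For $\gamma>0$, the variable $D_\Omega(0\mid\Lambda^\gamma)$ has mean $1-\gamma$. It is not constant, since it is small whenever a point of $\Lambda^\gamma$ is close to $0$. Jensen's inequality gives $\Phi(\gamma)>1/(1-\gamma)$. ∎

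## 6 Conclusions for lifted features

Three lessons follow for band-limited features at random points.

1. The picture in [1] holds in dimension three and higher. Any superlinear number of features makes interpolation of noise harmless, at a price of order $\sigma^2n/d$.
2. It fails in dimensions one and two. Close pairs of samples force more overparameterization, whichever interpolator is used.
3. Gaussian features mispredict the proportional regime in every fixed dimension. They underestimate the price, and for nonuniform data they also misplace the threshold.

### 6.1 Future Directions

Our results do not cover the critical case $n\rho_{\max}/d\to1$. In particular, we do not know whether $\Phi(\gamma)$ grows like $1/(1-\gamma)$ as $\gamma\to1$, or faster. For $p=1$ and $d=n^{1+o(1)}$, we have given only lower bounds. Domains with boundary, which include the Legendre features of [1], need an additional analysis near the boundary. It would also be interesting to know whether learned features inherit the same critical dimension from their data.

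## A Supplemental proofs

The following properties of the feature spaces are standard in semiclassical analysis. We include short proofs.

**Lemma 4.** *In the dilated metric, every $f\in V_N$ satisfies $\|f\|_\infty+\|\nabla f\|_\infty\le C\|f\|$.*

*Proof.* The spectral cutoff gives $\|\Delta^mf\|\le C^m\|f\|$. Apply interior elliptic estimates and Sobolev embedding on unit balls, whose geometry is bounded uniformly in $N$. ∎

Let $\varphi$ range over the orthonormal basis of exponentials or eigenfunctions of the undilated manifold, with $-\Delta\varphi=(2\pi\mu_\varphi)^2\varphi$. Both $\|\varphi\|_\infty$ and the number of basis functions up to a given frequency grow at most polynomially in that frequency.

**Lemma 5.** *For every $\delta>0$ there is $r_0>0$ with the following property. Let $\chi$ be smooth and supported in $B_{r_0}$, in undilated normal coordinates. For every $J$,*
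$$|\widehat{\chi\varphi}(\xi)|\le C_J(N+\mu_\varphi+|\xi|)^{-J}$$
*whenever*

*(a) $\varphi\in V_N$ and $\operatorname{dist}(\xi/N,\Omega)\ge\delta$, or*

*(b) $\varphi\notin V_N$ and $\operatorname{dist}(\xi/N,\Omega^c)\ge\delta$.*

*The constant is uniform in the center of the chart, and depends on $\chi$ through finitely many derivatives.*

*Proof.* Put $\lambda=N+\mu_\varphi+|\xi|$. In Example 1, the left side is $|\hat\chi(\xi-k)|$, and $|\xi-k|\ge c\lambda$ in both cases.

In Example 2, let $|\xi|_w$ be the Riemannian length of the covector $\xi$ at $w$, and put $m(w)=4\pi^2(|\xi|_w^2-\mu_\varphi^2)$. For small $r_0$, both cases give $|m|\ge c\lambda^2$ on $B_{r_0}$. Write $e(w)=e^{-2\pi i\xi\cdot w}$. For a smooth amplitude $v$,
$$(-\Delta-4\pi^2\mu_\varphi^2)(ve)=(mv+\mathcal Lv)\,e,$$
where $\mathcal L$ is a differential operator whose coefficients, with all their derivatives, are $O(\lambda)$. The left side integrates to zero against $\varphi$. Replacing $v$ by $v/m$ gives
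$$\int ve\varphi\,d\mathrm{vol}=-\int\mathcal L(v/m)\,e\varphi\,d\mathrm{vol}.$$
Each use of this identity gains a factor $\lambda^{-1}$. Start from $\chi$ divided by the volume density, and use it $J$ times. ∎

**Lemma 6.** *Let $K\subset\Omega$ be compact, and let $f\in PW_K$ satisfy $|f(x)|\le Ae^{-\sqrt{|x|}}$. Fix a smooth cutoff $0\le\chi\le1$ with sufficiently small support, equal to $1$ near $0$. In dilated normal coordinates at any point, define $\tilde f(x)=\chi(x/N)f(x)$, and extend it by zero. Then the projection $F$ of $\tilde f$ onto $V_N$ satisfies $\|F-\tilde f\|_\infty\le C_JAN^{-J}$ for every $J$.*

*Proof.* Let $\chi'$ be $\chi$ times the volume density. The coefficient of $\tilde f$ on $\varphi$ is
$$\int_K\hat f(\xi)\,\overline{\widehat{\chi'\varphi}(N\xi)}\,d\xi .$$
Since $|\hat f|\le CA$, Lemma 5(b) bounds it by $C_JA(N+\mu_\varphi)^{-J}$ when $\varphi\notin V_N$. Sum over these $\varphi$, using the polynomial bounds above. ∎

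## B Mathematical facts

**Fact 1** ([21, 22]). *Let $\Lambda$ be a Poisson process of intensity $\gamma$ on $\mathbb R^p$, and let $B$ be a ball.*

- *Mecke formula. For $H\ge0$, summing over ordered tuples of distinct points,*
$$\mathbb E\sum_{z_1,\dots,z_m\in\Lambda}H(z_1,\dots,z_m;\Lambda)=\gamma^m\int\mathbb EH\big(z_1,\dots,z_m;\Lambda\cup\{z_1,\dots,z_m\}\big)\,dz.$$
- *Product formula. For $\psi\ge0$ integrable on $B$,*
$$\mathbb E\prod_{z\in\Lambda\cap B}\psi(z)=\exp\Big(\gamma\int_B(\psi-1)\Big).$$
- *Poincaré inequality. For square-integrable $H$,*
$$\operatorname{Var}H(\Lambda)\le\gamma\int\mathbb E\big(H(\Lambda\cup\{z\})-H(\Lambda)\big)^2dz.$$
- *Concentration. If $H$ depends only on $\Lambda\cap B$, and adding a point changes it by at most $1$, then*
$$\mathbb P(H>\mathbb EH+t)\le\exp\Big(-\frac t2\ln\Big(1+\frac t{\gamma|B|}\Big)\Big).$$

**Fact 2** (Remez inequality [23] and Chebyshev's growth bound). *Let $q$ be a polynomial of degree at most $k$ on $\mathbb R^p$, with $\sup_{B_R}|q|=1$. Then*
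$$|\{x\in B_R:|q(x)|\le\epsilon\}|\le4p\,|B_R|\,\epsilon^{1/k},\qquad\text{and}\qquad|q(x)|\le(2|x|/R)^k\ \text{ for }|x|\ge R.$$

For complex $q$, apply the real statements to $\operatorname{Re}(e^{i\alpha}q)$ with a suitable $\alpha$.

**Fact 3.** *For $\delta>0$ and $1/2\le b<1$, there is $g\in PW_{\overline B_\delta}$ that satisfies $g(0)=1$ and (6).*

*Proof.* Ingham [24] constructs nonzero functions of one variable with arbitrarily small bandwidth and decay $O(e^{-2|t|^b})$. Translate and normalize one of them, and take its product over the coordinates. This gives $g(0)=1$ and $|g(x)|\le Ce^{-2|x|^b}$. Finally,
$$(1+|x|)^k\le\big(1+\sqrt{|x|}\big)^{2k}\le(2k)!\,e^{1+\sqrt{|x|}}\le e^2\,(2k)!\,e^{|x|^b}.\qquad∎$$
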